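\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\aff}{\operatorname{aff}}

\title{Risk-sensitive Reinforcement Learning in Large State Spaces:\\ Only Shortfalls Generalize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which risk preferences allow a reinforcement learning agent to generalize across states. The agent evaluates each transition with a law-invariant, monotone and translation-invariant valuation function. It learns from trajectories, and it knows that the optimal Q-function belongs to a given finite class. We prove that the sample complexity is independent of the number $S$ of states if and only if the valuation is a continuous utility-based shortfall. For every other valuation and every $\sigma<6/7$, there is a fixed accuracy at which every algorithm needs $S^\sigma$ samples, even if the class has only two members. The exponent $6/7$ is attained. As an application, we compute the exact exponent when cumulative prospect theory is applied to the temporal difference error. It is $0$ without probability weighting, $(4k-2)/(4k-1)$ for polynomial weighting of degree $k\ge2$, and $1$ for non-polynomial weighting, which includes conditional value at risk and the weighting functions of Tversky and Kahneman. The utility function has no effect on the exponent.
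\end{abstract}

\section{Introduction}

An agent in a large environment rarely meets the same situation twice, so it must transfer what it has learned from one state to another. In reinforcement learning (RL), this is done by restricting the value function to a small class. For a risk-sensitive agent it is not clear that such a restriction helps. Risk is a property of the distribution of outcomes at one state, and a single visit reveals a single outcome. Pooling observations from several states confounds the randomness within a state with the differences between states.

Dynamic programming is available for very general valuations of risk \citep{rus10,shen13}. Learning has proved more restrictive. Extending \citet{mihatsch}, \citet{shen14} obtained a convergent Q-learning rule for one family, the \emph{utility-based shortfalls}, by passing the temporal difference (TD) error through a utility function. They used S-shaped utilities to imitate the probability weighting of prospect theory, noted that learning rules for prospect theory itself are hard to obtain, and proposed function approximation as an extension. This leaves a basic question open. Is the shortfall only a convenient choice, or does it mark the limit of what an agent can learn by representing values alone?

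Later work on other valuations gives the learner something extra. Some methods use an unbiased estimate of the risk, or several successors drawn from each visited state \citep{kose,ruszhang}. Others model the transition kernel \citep{chen,cheng}, or fit an auxiliary quantile or dual function \citep{panaganti,luo}. Tabular guarantees need no such model but grow with the number of states (e.g.\ \citealp{mortensen}). To our knowledge, the valuations for which these additions can be avoided have not been characterized.

We give this characterization, allowing arbitrary algorithms with unlimited memory and computation. Continuous shortfalls can be learned with a number of samples that does not depend on the number $S$ of states. Every other valuation has a sample complexity exponent of at least $6/7$ in $S$. There is nothing in between, and the constant $6/7$ is sharp. For the valuations of cumulative prospect theory we find the exponent exactly.

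The closest earlier results are static. \citet{weber} characterized shortfalls by the convexity of their acceptance and rejection sets. \citet{casalaina} related the algebraic degree of level sets to the number of observations needed to elicit a statistic. \citet{frongillo} showed by a birthday argument that regression of a conditional variance can require order $\sqrt S$ samples. To pass from $1/2$ to the sharp exponent we use the sequential structure, in which the evidence against a value function at one stage can be moved to a later and less visited stage. We also borrow tools from distribution testing: Poissonized moment matching \citep{valiant}, and the masking of rare symbols by frequent ones \citep{batu}. The exponent $6/7$ and a statistic of degree four occur in conditional independence testing \citep{canonne}. \citet{foster} used randomly planted state types to obtain lower bounds that grow with $S$ in risk-neutral offline RL. Our algorithm for shortfalls combines random trajectories \citep{kearns} with pairwise comparisons in the spirit of \citet{xie}.

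Section~\ref{sec:val} introduces valuation functions and two measures of their complexity. Section~\ref{sec:rl} defines the learning problem and states the classification. Section~\ref{sec:pt} applies it to prospect theory. The proofs are in Appendix~\ref{sec:proofs}.

\section{Valuation Functions and Their Level Sets}
\label{sec:val}

Random outcomes take finitely many real values. A \textbf{valuation function} assigns to each outcome $X$ a real number $\rho(X)$ that depends only on the law of $X$ and satisfies
\begin{itemize}
\item[I] (monotonicity) $\rho(X)\le\rho(Y)$ if $X\le Y$;
\item[II] (translation invariance) $\rho(X+c)=\rho(X)+c$ for $c\in\R$.
\end{itemize}
We normalize $\rho(0)=0$, and write $\rho(\mu)$ for the value of a law $\mu$. With $\mathrm{TV}$ denoting total variation distance, let
\[
\omega_B(t):=\sup\{|\rho(\mu)-\rho(\mu')| : \mu,\mu' \text{ are supported in } [-B,B],\ \mathrm{TV}(\mu,\mu')\le t\}.
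\]
We call $\rho$ \textbf{continuous} if $\omega_B(t)\to0$ as $t\to0$, for every $B$.

\subsection{Shortfalls and Mixtures}

A valuation function is a \textbf{shortfall} if there is a nondecreasing $u:\R\to\R$ with
\begin{equation}\label{eq:sh}
\rho(X)=\sup\{m\in\R:\E\,u(X-m)\ge0\}.
\end{equation}
The acceptance level is absorbed into $u$. \citet{shen14} take $u$ continuous and strictly increasing, in which case $\rho$ is continuous (Appendix~\ref{sec:ptproof}). This covers the mean, the entropic map, expectiles and the S-shaped power utilities.

An example shows what can go wrong outside this family. Let $\rho(X)=\E\min(X,X')$, where $X'$ is an independent copy of $X$. A sure reward of $1/4$ and a fair lottery on $\{0,1\}$ both have value $1/4$, but their equal mixture has value $3/16$. Suppose that in one environment each state offers either the sure reward or the lottery, with the type assigned at random, while in another every state offers the mixture. All states have value $1/4$ in the first environment and $3/16$ in the second. Yet the environments look identical until some state is visited twice.

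\subsection{Curvature and Multi-sample Tests}

The example uses a level set of $\rho$ that is not flat. We need a local and graded version of this property. Take a finite set $\Omega\subset\R$, a partition of $\Omega$ into cells $\Omega_i$, and positive numbers $p_i$ with sum one. The associated \textbf{slice} $\K$ is the set of laws with support $\Omega$ that give mass $p_i$ to $\Omega_i$. It is convex and open in its affine hull $\aff\K$. Its \emph{mesh} is the largest diameter of a cell.

For $k\ge2$, we say that $\rho$ has \textbf{curvature at least $k$} if, for every $d>0$, there is a slice $\K$ of mesh at most $d$ with the following property: for uncountably many $m$, no nonzero polynomial of degree less than $k$ on $\aff\K$ vanishes on $\{a\in\K:\rho(a)=m\}$.

\begin{proposition}\label{prop:flat}
A continuous valuation function that is not a shortfall has curvature at least $2$.
\end{proposition}

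This is a local version of the theorem of \citet{weber}. Locality will matter because our construction can only hide small differences in value.

In the other direction, we say that $\rho$ has a \textbf{$k$-sample test} if there is a function $\psi:\R^k\to\R$, bounded on bounded sets, such that $\Psi(X):=\E\,\psi(X_1,\dots,X_k)$ satisfies
\[
\rho(X)=0\ \Rightarrow\ \Psi(X)=0,\qquad
\inf\{|\Psi(X)|:|X|\le B,\ |\rho(X)|\ge\eta\}>0
\]
for all $B,\eta>0$. Here $X_1,\dots,X_k$ are independent copies of $X$.

\section{Risk-sensitive Learning in Large State Spaces}
\label{sec:rl}

Fix $\rho$ and a discount factor $\gamma\in(0,1)$. Consider a Markov decision process (MDP) with $S$ states, $A$ actions and an initial state $s_0$. At a pair $x=(s,a)$ it produces a reward $r\in[-R,R]$, with finitely many possible values, and a successor $s'$. For a function $f$ on pairs and a deterministic stationary policy $\pi$, define
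\[
Tf(x):=\rho\big(r+\gamma\max_{a'}f(s',a')\,\big|\,x\big),\qquad
T^\pi f(x):=\rho\big(r+\gamma f(s',\pi(s'))\,\big|\,x\big),
\]
where $\rho$ is applied to the conditional law given $x$. By I and II, both maps are $\gamma$-contractions in the sup-norm, and they preserve the functions bounded by $B:=R/(1-\gamma)$. Their fixed points $Q^*$ and $Q^\pi$ are the risk-sensitive Q-functions of \citet{shen14}. We call $\pi$ \emph{$\varepsilon$-optimal} if $Q^\pi(s_0,\pi(s_0))\ge\max_aQ^*(s_0,a)-\varepsilon$.

The learner is given a class $\F$ of at most $M$ functions bounded by $B$, and is told that $Q^*\in\F$. It starts at $s_0$, chooses actions adaptively, observes states and rewards, and may return to $s_0$ at any time. Let $N=N(S,A,M,R,\varepsilon)$ be the least $n$ such that, for every $\F$, some learner using at most $n$ transitions returns an $\varepsilon$-optimal policy with probability at least $2/3$ in every MDP with $Q^*\in\F$. The \textbf{state exponent} of $\rho$ is
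\[
e(\rho):=\sup_{A,M,R,\varepsilon}\ \limsup_{S\to\infty}\frac{\log(1+N)}{\log S}.
\]
Below, $L:=\log(2M)$. The constant $C$ may depend on $\rho,\gamma,A,R,\varepsilon$, but not on $S$ or $M$.

\begin{theorem}\label{th:main}
Every valuation function falls into exactly one of the following cases.
\begin{itemize}
\item[(a)] It is a continuous shortfall. Then $N\le CL$, and $e(\rho)=0$.
\item[(b)] It is continuous and is not a shortfall. Then $6/7\le e(\rho)\le1$. More precisely, $N\le C(S+L)$, and for each $\sigma<6/7$ there are $R,\varepsilon>0$ such that $N(S,2,2,R,\varepsilon)\ge S^\sigma$ for all large $S$.
\item[(c)] It is not continuous. Then $N(2,2,2,R,\varepsilon)=\infty$ for some $R,\varepsilon>0$.
\end{itemize}
\end{theorem}

The lower bound in (b) follows from Proposition~\ref{prop:flat} and the case $k=2$ of the next theorem. Put
\[
\sigma_k:=\frac{4k-2}{4k-1}.
\]

\begin{theorem}\label{th:exact}
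Let $\rho$ be continuous and $k\ge2$.
\begin{itemize}
\item[(i)] If $\rho$ has curvature at least $k$, then for each $\sigma<\sigma_k$ there are $R,\varepsilon>0$ such that $N(S,2,2,R,\varepsilon)\ge S^\sigma$ for all large $S$.
\item[(ii)] If $\rho$ has a $k$-sample test, then $N\le C\,(L+S^{\sigma_k}L^{1-\sigma_k})$.
\end{itemize}
\end{theorem}

The hard MDPs in (i) have deterministic rewards, bounded depth, and only one state at which the action matters. Since $|\F|=2$, the lower bound also holds for linear function approximation with two features.

The learner for case (a) is Algorithm~\ref{alg}. Denote the TD error of a candidate $f$ by
\[
\delta^f:=r+\gamma\max_{a'}f(s',a')-f(x),\qquad\text{so that}\qquad\rho(\delta^f\mid x)=Tf(x)-f(x).
\]
As in risk-sensitive Q-learning, rewards enter only through the utility of a TD error. The parameters $H,\eta,\zeta,t_h$ are fixed in Appendix~\ref{sec:upper} and do not depend on $S$ or $M$.

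\begin{algorithm}[ht]
\caption{Shortfall learning by pairwise comparison}\label{alg}
\begin{algorithmic}
\State collect $n$ episodes of length $H$ with uniformly random actions;
\State let $\hat\E_h$ denote the empirical average at step $h$;
\State accept $f\in\F$ if, for all $g\in\F$ and $0\le h<H$,
\State \quad $\hat\E_h[\mathbf 1\{f-g>t_h\}\,u(\delta^f+\eta)]\ge-\zeta$ \ and \ $\hat\E_h[\mathbf 1\{f-g<-t_h\}\,u(\delta^f-\eta)]\le\zeta$;
\State return a greedy policy of any accepted $f$.
\end{algorithmic}
\end{algorithm}

The exponent $\sigma_k$ has the following informal explanation. With $k$ visits to a state, one can measure a signed violation of the Bellman equation. However, violations at many rare states can be cancelled by a smaller group of more frequent states. To expose this group, the learner must verify the values of its successors, which it sees less often. Repeating the device over several stages removes all signed evidence. What remains is the squared violation, which takes $2k$ visits to measure. Among $n$ samples about $n^{2k}/S^{2k-1}$ rare states are seen so often, while frequent states contribute noise of order $\sqrt n$. The two quantities balance at $n=S^{\sigma_k}$.

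A common strengthening of the assumption $Q^*\in\F$ is Bellman completeness, $T\F\subset\F$. It does not remove the dependence on $S$.

\begin{proposition}\label{prop:complete}
Let $\rho$ be continuous with curvature at least $k$. There are $R,\varepsilon,c>0$ such that $cS^{1-1/k}$ transitions are necessary for large $S$, even if $A=2$, $|\F|=8$, $Q^*\in\F$ and $T\F\subset\F$.
\end{proposition}

\section{Probability Weighting and Generalization}
\label{sec:pt}

\subsection{Prospect Valuations}

Let $u$ be continuous and strictly increasing with $u(0)=0$. Let $w_+,w_-:[0,1]\to[0,1]$ be nondecreasing and absolutely continuous, with $w_\pm(0)=0$ and $w_\pm(1)=1$. Assume that at least one of them is positive on $(0,1]$. The cumulative prospect value \citep{tk} of $X$ is
\[
\Phi(X):=\int_0^\infty w_+\big(\mathbb P(u(X)>z)\big)\,dz-\int_0^\infty w_-\big(\mathbb P(u(X)<-z)\big)\,dz .
\]
The \textbf{prospect valuation} $\rho(X)$ is the unique $m$ with $\Phi(X-m)=0$ (cf.\ \citealp{mao}). Its Bellman equation says that the TD error has prospect value zero. For $w_\pm(p)=p$ it is the shortfall \eqref{eq:sh}.

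\begin{theorem}\label{th:pt}
Let $k$ be the larger of the degrees of $w_+$ and $w_-$, with $k=\infty$ if one of them is not a polynomial. For every $u$ as above and every $\gamma\in(0,1)$,
\[
e(\rho)=\begin{cases}0,&k=1,\\ (4k-2)/(4k-1),&2\le k<\infty,\\ 1,&k=\infty.\end{cases}
\]
\end{theorem}

Table~\ref{tab} lists examples. Rows two to four use $u(x)=x$ and $w_-(p)=1-w_+(1-p)$. The second row shows that the constant $6/7$ in Theorem~\ref{th:main} cannot be increased.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|}\hline
valuation & $w_+(p)$ & $e(\rho)$\\\hline
shortfall, with any shape of utility & $p$ & $0$\\
$\E X-c\,\E|X-X'|$, $0<c\le1/2$ & $p-2cp(1-p)$ & $6/7$\\
$\E\min(X_1,\dots,X_k)$, $k\ge2$ & $p^k$ & $\sigma_k$\\
conditional value at risk, $0<\alpha<1$ & $(p-1+\alpha)^+/\alpha$ & $1$\\
\citet{tk} & $p^c/(p^c+(1-p)^c)^{1/c}$, $c=0.61$ & $1$\\\hline
\end{tabular}
\caption{State exponents of some prospect valuations.}\label{tab}
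\end{table}

\subsection{Discussion}

\citet{shen14} showed that a nonlinear utility of the TD error reproduces the subjective probability curves of prospect theory on two-outcome lotteries. Theorem~\ref{th:pt} separates the two mechanisms. An agent that transforms its TD errors can learn in arbitrarily large environments from a compact description of its values. An agent that uses the weighting functions of prospect theory needs, in the worst case, nearly as many samples as there are states. The same holds for nested conditional value at risk.

The results also explain the additional assumptions in the literature. Outside the shortfall family, any guarantee that is independent of $S$ must use more than a realizable, or even Bellman complete, class of Q-functions. For example, the third row of Table~\ref{tab} is a mini-batch valuation of \citet{ruszhang}, whose learner draws $k$ successors at each visit. With one successor per visit and a realizable class alone, the exponent is exactly $\sigma_k$.

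\section{Summary}

Among all law-invariant valuation functions, the continuous shortfalls are exactly those for which a small class of Q-functions makes the sample complexity independent of the size of the environment. For all others the state exponent is at least $6/7$. For prospect valuations its possible values are $0,\frac67,\frac{10}{11},\frac{14}{15},\dots$ and $1$.

Three limitations should be noted. (a) The results concern the dependence on $S$. The constants in the upper bounds can be exponential in the effective horizon, and the accuracy in the lower bounds depends on $\sigma$. (b) The learner cannot restart from an arbitrary state, so the lower bounds do not cover simulators. (c) We have not determined whether valuations outside the prospect family can have other exponents in $[6/7,1]$.

\appendix
\section{Mathematical Proofs}
\label{sec:proofs}

We write $\delta_x$ for the point mass at $x$.

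\subsection{Locally Flat Valuations Are Shortfalls}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Suppose that $\rho$ is continuous and does not have curvature at least $2$. Then there is $d>0$ such that, in every slice of positive dimension and mesh at most $d$, all but countably many level sets lie in hyperplanes.

\emph{Step 1: in such a slice, $\{\rho>m\}$ and $\{\rho\le m\}$ are convex for every $m$.}
Otherwise, some segment has an interior point $c$ whose value is strictly above both endpoint values, or strictly below both. Choose a level strictly between $\rho(c)$ and the nearer endpoint value, whose level set lies in a hyperplane. Translate the segment slightly, so that the strict inequalities persist and $c$ is not in the hyperplane. By the intermediate value theorem the segment meets the hyperplane on both sides of $c$, which is impossible.

\emph{Step 2: a half-space on each fine grid.}
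Take a grid $x_0<\dots<x_n$ with $n\ge3$, spacing at most $d/3$ and $x_0<0<x_n$. Parametrize its laws by $G_i=\mu([x_i,\infty))$. The laws of full support form the set $O=\{1>G_1>\dots>G_n>0\}$. On the closure of $O$, $\rho$ is continuous, and it is nondecreasing in $G$ by I and the quantile coupling. Fixing all but at most three coordinates gives a slice of mesh at most $d$. We show that there are arbitrarily small $|m|$ for which
\begin{equation}\label{eq:half}
\{\rho>m\}\cap O=\{\ell>0\}\cap O,
\end{equation}
where $\ell$ is a nonconstant affine function that is nondecreasing in $G$.

Join a point with $\rho<0$ to a point with $\rho>0$ by finitely many axis-parallel segments in $O$. Take $m$ close to $0$ and different from the values at the corners. On one of the segments, $\rho<m$ at the lower end and $\rho>m$ at the upper end. Write $G=(y,t)$, where $t$ is the coordinate along this segment and ranges over an interval $J$. For $y$ in a small open box $U$ the endpoint inequalities persist. Within $U\times J$ we then have $\{\rho>m\}=\{t>\varphi(y)\}$, with $\varphi(y)$ interior to $J$. By Step 1, $\varphi$ is both convex and concave in each pair of coordinates. Hence it is affine on $U$. It is also nonincreasing. Extend it affinely and put $\ell=t-\varphi(y)$.

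Call a point of $O\cap\{\ell=0\}$ \emph{good} if the two sets in \eqref{eq:half} agree near it. The good points form a nonempty, relatively open set. Let $z\in O$ be a limit of good points, and choose an open box $U'\times J'\subset O$ around $z$ with $\varphi(U')\subset J'$. The box contains a good point. By monotonicity in $t$, the two sets therefore agree on $U''\times J'$ for some open box $U''\subset U'$.

Now enlarge the sides of $U''$ to those of $U'$, one at a time. On a rectangle in which only $t$ and the coordinate being enlarged vary, $\{\rho>m\}$ is open and convex and has a convex complement. It is thus cut out by an open half-plane, and the strip on which agreement is already known determines this half-plane. It follows that the sets agree on $U'\times J'$, so $z$ is good. Since $O\cap\{\ell=0\}$ is connected, all its points are good.

Note that $\ell(\mathbf 0)<0<\ell(\mathbf 1)$. If $G\in O$ and $\ell(G)>0$, the decreasing segment from $G$ to $\mathbf 0$ reaches a good point. Just before that point $\rho>m$, so $\rho(G)>m$. If $\ell(G)\le0$, the increasing segment from $G$ to $\mathbf 1$ contains a good point, at which $\rho\le m$. So $\rho(G)\le m$, and \eqref{eq:half} is proved.

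\emph{Step 3: passage to the limit.}
Apply Step 2 to the grid $n^{-1}\mathbb Z\cap[-n,n]$ for large $n$, with a level $|m_n|<1/n$. The function $\ell$ equals $\E\,u_n(X)$ for a nondecreasing, nonconstant function $u_n$ on the grid. By continuity, every $X$ with values in the grid satisfies
\begin{equation}\label{eq:sign}
\rho(X)>m_n\Rightarrow\E\,u_n(X)\ge0,\qquad\rho(X)<m_n\Rightarrow\E\,u_n(X)\le0.
\end{equation}
In particular, $u_n(-1)\le0\le u_n(1)$. For each integer $x\ge1$, choose $t_x\in(0,1)$ such that
\[
\rho((1-t_x)\delta_{-1}+t_x\delta_x)<-\tfrac12,\qquad\rho((1-t_x)\delta_1+t_x\delta_{-x})>\tfrac12 .
\]
For $x\le n$, \eqref{eq:sign} gives
\begin{equation}\label{eq:bd}
t_xu_n(x)\le-u_n(-1),\qquad-t_xu_n(-x)\le u_n(1).
\end{equation}
As $u_n$ is nonconstant, the case $x=n$ shows that $u_n(1)-u_n(-1)>0$. Rescale $u_n$ to make this difference $1$. Extend $u_n$ to $\R$ by rounding down, and by constants outside $[-n,n]$. By \eqref{eq:bd} the sequence is locally bounded. Helly's selection theorem gives a subsequence converging pointwise to a nondecreasing $u$, and \eqref{eq:bd} with $x=1$ gives $u(1)>0$.

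Rounding changes $\rho(X)$ by at most $1/n$. Thus, for every $X$, $\rho(X)>0$ implies $\E\,u(X)\ge0$, and $\rho(X)<0$ implies $\E\,u(X)\le0$. The last inequality is strict, because it also holds after a little of $\delta_1$ is mixed into the law of $X$. Applying both implications to $X-m$ yields \eqref{eq:sh}.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem \ref{th:main}(c)]
There are $R,\varepsilon>0$ and laws $\mu,\mu'$ on $[-R,R]$, arbitrarily close in total variation, with $\rho(\mu)-\rho(\mu')>2\varepsilon$. At $s_0$, let one action pay a reward with law $\mu$ or $\mu'$, and let the other pay $(\rho(\mu)+\rho(\mu'))/2$. Both lead to an absorbing state with zero reward. Let $\F$ consist of the two optimal Q-functions. An $\varepsilon$-optimal policy identifies the law, so a successful learner needs $n\,\mathrm{TV}(\mu,\mu')\ge1/3$. No finite $n$ works for all such pairs.
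\end{proof}

In the rest of this subsection, $\rho$ is continuous with curvature at least $k\ge2$, and $D:=2k-1$.

\begin{lemma}\label{lm:levels}
For every $d>0$ there are a slice $\K$ of mesh at most $d$ and levels $m\ne m'$ whose level sets $Z,Z'\subset\K$ have the following properties.
\begin{itemize}
\item[(i)] A polynomial of degree at most $D$ on $\aff\K$ that vanishes together with its gradient on $Z$ is zero. The same holds for $Z'$.
\item[(ii)] There are finitely supported probability measures $\beta$ on $Z$ and $\beta'$ on $Z'$ with equal moments of all degrees less than $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Take the slice and the uncountable set of levels from the definition of curvature. Discard the values that $\rho$ takes at its local extrema in $\K$. There are only countably many of them, since each is the maximum or minimum of $\rho$ on a member of a countable base.

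Let $Z$ be the level set of a remaining level $m$, and suppose that $P\ne0$ violates (i). Write $P=P_1^2P_0$ with $P_0$ square-free. Since $\deg P_1<k$, there is $z\in Z$ with $P_1(z)\ne0$. In a small ball around $z$, the set $Z$ is contained in $\Sigma=\{P_0=0,\nabla P_0=0\}$. As $P_0$ is square-free, $\Sigma$ is empty or an algebraic set of codimension at least two. Its complement in the ball is therefore dense and connected. On this complement $\rho$ never equals $m$. But it takes values on both sides of $m$, because $z$ is not a local extremum. This contradiction proves (i).

For (ii), map each point of $\K$ to the vector of its monomials of degrees $1,\dots,k-1$ in affine coordinates. The image of each remaining level set lies in no hyperplane, so its convex hull has nonempty interior. Uncountably many nonempty open subsets of a Euclidean space cannot be pairwise disjoint. A common point of two of the hulls gives $\beta$ and $\beta'$.
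\end{proof}

Given such a slice, let $W:=\bigcup_i\Omega_i\times\Omega_i$. We call its elements \emph{letters}. For $a,b\in\aff\K$ put
\[
(a\otimes b)(x,y):=a(x)b(y)/p_i\qquad(x,y\in\Omega_i).
\]
This signed measure on $W$ has marginals $a$ and $b$, and it is strictly positive if $a,b\in\K$. Let $\diag a$ be the measure with mass $a(x)$ at $(x,x)$. Define two subsets of $\R_+^W$:
\begin{align*}
\mathcal C&:=\{\lambda\mu:\lambda>0,\ \mu\text{ a law on }W\text{ with first marginal in }Z\},\\
\mathcal C'&:=\{\lambda\mu:\lambda>0,\ \mu\text{ a law on }W\text{ with second marginal in }Z'\}.
\end{align*}
For $\theta\in\R_+^W$, let $|\theta|$ be the sum of its entries, and let $\mathsf M(\theta):=(\theta^\alpha)_{1\le|\alpha|\le D}$ be its vector of monomials. The next lemma says that any difference of moments between $\mathcal C$ and $\mathcal C'$ can be cancelled.

\begin{lemma}\label{lm:cone}
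The convex cone $\mathcal L$ generated by $\mathsf M(\mathcal C)\cup(-\mathsf M(\mathcal C'))$ is a linear space.
\end{lemma}

\begin{proof}
If a convex cone in finite dimension differs from its span, some linear functional is nonnegative on it and not identically zero on it. It therefore suffices to show that a polynomial $P$ of degree at most $D$, with $P\ge0$ on $\mathcal C$ and $P\le0$ on $\mathcal C'$, vanishes on both sets.

Fix $\lambda>0$ and $a\in Z$. Every signed measure on $W$ with first marginal $a$ has the form $a\otimes b+\nu$, where $b\in\aff\K$ and $\nu$ has zero marginals. Put $\tilde P(b,\nu):=P(\lambda(a\otimes b+\nu))$.

Let $b\in Z'$. For small $\nu$ the measure $a\otimes b+\nu$ is strictly positive. Then $\tilde P\ge0$ near $(b,\nu)$, while $\tilde P(b,\nu)\le0$. So $\tilde P$ and $\nabla_b\tilde P$ vanish at $(b,\nu)$. Being polynomials in $\nu$, they vanish at $(b,\nu)$ for every $\nu$.

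For each fixed $\nu$, Lemma~\ref{lm:levels}(i) now gives $\tilde P(\cdot,\nu)=0$. Hence $P=0$ on $\mathcal C$. The argument for $\mathcal C'$ is symmetric.
\end{proof}

We next describe the objects on which the induction runs. A \emph{pair of worlds} specifies, for each large $S$:
\begin{itemize}
\item a set of $O(S)$ states, including an entry $s_{\rm in}$ and an absorbing state $\bot$ with zero reward;
\item two nonrandom functions $f,g$ on these states, whose values at $s_{\rm in}$ do not depend on $S$;
\item two probability distributions over Markov reward processes on these states, whose risk-sensitive value functions are almost surely $f$ and $g$, respectively.
\end{itemize}
Each process has deterministic rewards and reaches $\bot$ in a bounded number of steps. The bounds on rewards and steps do not depend on $S$. The \emph{gap} is $f(s_{\rm in})-g(s_{\rm in})$.

In each world, draw a process once and then run $\lfloor S^\sigma\rfloor$ independent episodes from $s_{\rm in}$. The pair is \emph{$\sigma$-hidden} if the total variation distance between the two laws of these episodes tends to $0$ as $S\to\infty$. Call $\sigma$ \emph{hard} if some $\sigma$-hidden pair has a nonzero gap. Every $\sigma<0$ is hard, since no episode is observed.

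\begin{lemma}\label{lm:dilute}
If $\sigma$ is hard, there is $d>0$ with the following property. Whenever $|x-y|\le d$, some $\sigma$-hidden pair has entry values $f(s_{\rm in})=x/\gamma$ and $g(s_{\rm in})=y/\gamma$.
\end{lemma}

\begin{proof}
Start from a $\sigma$-hidden pair with gap $\Delta\ne0$. Add a new entry that pays $c$ in both worlds, and then moves to the old entry with probability $t$ and to $\bot$ otherwise. The new pair is $\sigma$-hidden. Its gap does not depend on $c$, and varies continuously from $0$ to $\gamma\Delta$ as $t$ goes from $0$ to $1$. Exchanging the worlds reverses the sign of the gap, and $c$ shifts both entry values. So $d=\gamma^2|\Delta|$ works.
\end{proof}

\begin{lemma}\label{lm:step}
If $\sigma'<\sigma_k$ is hard, then so is every $\sigma$ with $0\le\sigma<(\sigma'+\sigma_k)/2$.
\end{lemma}

\begin{proof}
Take $d$ from Lemma~\ref{lm:dilute} for $\sigma'$, and then the slice from Lemma~\ref{lm:levels}. Implied constants may depend on these choices, but not on $S$. Choose $\tau$ with $\sigma<\tau<(\sigma'+\sigma_k)/2$, and put $\lambda:=S^{\tau-1}$ and $\bar\lambda:=S^{\sigma_k-1}$. Since $1-\sigma_k=1/(2D+1)$,
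\begin{equation}\label{eq:scales}
\lambda/\bar\lambda\to0,\qquad S\bar\lambda^{2D+1}=1,\qquad S\lambda^2/\bar\lambda=o(S^{\sigma'}).
\end{equation}

\emph{Step 1: two priors with equal moments.}
Decompose by degree
\[
\int\mathsf M(\lambda\diag a)\,d\beta(a)-\int\mathsf M(\lambda\diag b)\,d\beta'(b)=\sum_{l=2}^D\lambda^lv_l ,
\]
where $v_l$ does not depend on $\lambda$ and is supported on the coordinates of degree $l$. There is no term of degree one, because $\beta$ and $\beta'$ have the same mean. The left side belongs to $\mathcal L$ for every positive value of $\lambda$. By Lemma~\ref{lm:cone}, each $-v_l$ then belongs to $\mathcal L$. So there are finitely supported nonnegative measures $\kappa_l$ on $\mathcal C$ and $\kappa'_l$ on $\mathcal C'$, independent of $S$, with
\[
\int\mathsf M\,d\kappa_l-\int\mathsf M\,d\kappa'_l=-v_l .
\]
Let $\bar\kappa_l$ be the image of $\kappa_l$ under $\theta\mapsto\bar\lambda\theta$, and let $\beta_\lambda$ be the image of $\beta$ under $a\mapsto\lambda\diag a$. Fix $\mu_0=a_0\otimes b_0$ with $a_0\in Z$ and $b_0\in Z'$. This is a strictly positive law in $\mathcal C\cap\mathcal C'$. Define
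\[
\Pi:=\frac12\beta_\lambda+\frac12\sum_{l=2}^D(\lambda/\bar\lambda)^l\,\bar\kappa_l+\frac{\lambda^2}{\bar\lambda}\,\delta_{\mu_0}+c_S\,\delta_0 ,
\]
where $c_S$ makes the total mass one. For large $S$ we have $c_S\ge0$. Define $\Pi'$ in the same way from $\beta'$ and $\kappa_l'$, with the same $\mu_0$. Then $\Pi$ is supported on $\mathcal C\cup\{0\}$ and $\Pi'$ on $\mathcal C'\cup\{0\}$. The moments of $\bar\kappa_l$ and $\bar\kappa'_l$ differ by $-\bar\lambda^lv_l$. Hence $\Pi$ and $\Pi'$ have equal moments up to degree $D$.

\emph{Step 2: the new pair of worlds.}
To each letter $(x,y)$ we attach a state $s_{xy}$ with value $x/\gamma$ in the first world and $y/\gamma$ in the second. If $x=y$, this state pays $x/\gamma$ and moves to $\bot$ in both worlds. If $x\ne y$, it is the entry of a separate, independently drawn $\sigma'$-hidden pair from Lemma~\ref{lm:dilute}.

Add $S$ \emph{pool states}. For each pool state $s$, draw $\theta_s$ independently, from $\Pi$ in the first world and from $\Pi'$ in the second. The state pays nothing and moves to $s_{xy}$ with probability $\theta_s(x,y)/|\theta_s|$. If $\theta_s=0$, it uses $\mu_0$ instead. By the definitions of $\mathcal C$ and $\mathcal C'$, every pool state has value $m$ in the first world and $m'$ in the second.

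The new entry pays nothing and moves to the pool state $s$ with probability proportional to $|\theta_s|$, or uniformly if all $\theta_s$ vanish. The gap is $\gamma(m-m')\ne0$, and there are $O(S)$ states.

\emph{Step 3: Poisson counts are indistinguishable.}
Given $(\theta_s)$, draw independent Poisson counts with means $\theta_s(x,y)$. Unconditionally, the count vectors of the pool states are i.i.d. In the first world their law is
\[
q(\alpha)=\frac1{\alpha!}\int e^{-|\theta|}\theta^\alpha\,d\Pi(\theta),\qquad\alpha\in\mathbb N_0^W,
\]
and in the second it is the corresponding $q'$.

On $\{\theta\ge0,|\theta|\le1\}$, the function $e^{-|\theta|}\theta^\alpha$ differs from its Taylor polynomial of degree $D$ at $0$ by at most $|\theta|^{D+1}$. The terms at $\mu_0$ cancel in $q-q'$. The remaining parts of $\Pi$ and $\Pi'$ have equal mass and equal moments up to degree $D$. For large $S$ they are supported in $\{|\theta|\le1\}$, and their integrals of $|\theta|^{D+1}$ are $O(\lambda^2\bar\lambda^{D-1})$. Thus, uniformly in $\alpha$,
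\[
|q(\alpha)-q'(\alpha)|\le\frac{O(\lambda^2\bar\lambda^{D-1})}{\alpha!},\qquad
q'(\alpha)\ge\frac{\lambda^2}{\bar\lambda}\,\frac{e^{-1}\mu_0^\alpha}{\alpha!}.
\]
Since $\sum_\alpha\mu_0^{-\alpha}/\alpha!$ is a finite constant, \eqref{eq:scales} gives
\[
S\sum_\alpha\frac{(q(\alpha)-q'(\alpha))^2}{q'(\alpha)}=O(S\lambda^2\bar\lambda^{2D-1})=O\big((\lambda/\bar\lambda)^2\big)\to0 .
\]
Relative entropy is at most the $\chi^2$-divergence and is additive over products. By Pinsker's inequality, $\mathrm{TV}(q^{\otimes S},q'^{\otimes S})\to0$.

\emph{Step 4: from counts to episodes.}
List the counted pairs (pool state, letter), with multiplicity, in uniformly random order. Given $(\theta_s)$ and the length of the list, its items are independent and distributed as the first two moves of an episode.

With probability tending to one, at least $S/4$ pool states come from the component $\beta_\lambda$. They contribute a Poisson number of items with mean at least $S^\tau/4$. So the list has at least $S^\sigma$ items with probability tending to one. The component $\beta_\lambda$ produces only diagonal letters. Hence the expected number of off-diagonal letters is $O(S\lambda^2/\bar\lambda)=o(S^{\sigma'})$. By Markov's inequality, there are at most $\lfloor S^{\sigma'}\rfloor$ of them with probability tending to one.

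On these events, one procedure, the same in both worlds, assembles $\lfloor S^\sigma\rfloor$ episodes from the list and from $\lfloor S^{\sigma'}\rfloor$ episodes of each attached pair. These finitely many inputs are independent, and for each of them the total variation distance between the worlds tends to zero. The new pair is therefore $\sigma$-hidden.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}(i)]
Starting from an exponent just below $0$, finitely many applications of Lemma~\ref{lm:step} show that any given $\sigma<\sigma_k$ is hard. Take a $\sigma$-hidden pair with gap $\Delta\ne0$ and add an initial state $s_0$. Its first action pays nothing and leads to $s_{\rm in}$. Its second action pays $\gamma(f(s_{\rm in})+g(s_{\rm in}))/2$ and leads to $\bot$. At all other states the two actions have the same effect.

In each world $Q^*$ is nonrandom. Let $\F$ consist of these two functions, and put $\varepsilon=\gamma|\Delta|/4$. An $\varepsilon$-optimal policy identifies the world. Any interaction with at most $S^\sigma$ transitions can be simulated from $\lfloor S^\sigma\rfloor$ episodes. For large $S$, it therefore cannot succeed with probability $2/3$ in both worlds.

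The MDP has $O(S)$ states. Padding with unreachable states covers every large state count, and the constant factor is absorbed because $\sigma<\sigma_k$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:complete}]
Take $m,m',\beta,\beta'$ from Lemma~\ref{lm:levels}. Use the preceding construction with only the diagonal letters, and let the entry move to a uniformly chosen pool state. Each pool state has its own law on the letters, drawn independently from $\beta$ in the first world and from $\beta'$ in the second.

In $n$ episodes, the probability that some pool state is visited at least $k$ times is at most $n^k/S^{k-1}$. Conditionally on any other sequence of pool states, the observations have the same law in both worlds, by Lemma~\ref{lm:levels}(ii). Success therefore requires $n^k/S^{k-1}\ge1/3$.

Let $\F$ contain the functions that have a constant value in $\{m,m'\}$ on the pool, a constant value in $\{\gamma m,\gamma m'\}$ at the entry, a value in $\{\gamma^2m,\gamma^2m'\}$ for the first action at $s_0$, and the true values elsewhere. These eight functions include $Q^*$ and are closed under $T$ in both worlds.
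\end{proof}

\subsection{Proofs of the Upper Bounds}
\label{sec:upper}

Here $\rho$ is continuous, all candidate functions are bounded by $B$, and no constant depends on $S$, $M$ or the particular MDP. Let $\nu_h$ be the law of the state-action pair at step $h$ under uniformly random actions. Write $f\approx_\xi g$ if $\nu_h\{|f-g|>\xi\}\le\xi$ for all $0\le h\le1/\xi$.

\begin{lemma}\label{lm:prop}
For every $\eta>0$ there is $K$ such that, for all $f,g$, $h\ge0$ and $t\ge0$,
\[
\nu_h\{|Tf-Tg|>\gamma t+\eta\}\le K\,\nu_{h+1}\{|f-g|>t\}.
\]
The same holds, with the same $K$, for every $T^\pi$.
\end{lemma}

\begin{proof}
Choose $\tau>0$ with $\omega_B(\tau)\le\eta$. Let $X$ and $Y$ be the outcomes valued in $Tf(x)$ and $Tg(x)$. Unless the event $\max_a|f-g|(s',a)>t$ occurs, $|X-Y|\le\gamma t$. If this event has probability at most $\tau$ given $x$, then
\[
\rho(X)\le\rho(\min(X,Y+\gamma t))+\eta\le\rho(Y)+\gamma t+\eta,
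\]
and likewise with $X$ and $Y$ exchanged. For $x\sim\nu_h$, the event has probability at most $A\,\nu_{h+1}\{|f-g|>t\}$. Markov's inequality gives the claim with $K=A/\tau$. The proof for $T^\pi$ is identical.
\end{proof}

Given $\xi\in(0,1)$, choose an integer $H>1/\xi$ with $2B\gamma^{H-1/\xi}\le\xi/2$, and set
\begin{equation}\label{eq:thr}
\eta:=(1-\gamma)\xi/6,\qquad t_H:=2B,\qquad t_h:=\gamma t_{h+1}+3\eta\quad(h<H).
\end{equation}
Then $t_h\le\xi$ for $h\le1/\xi$. For a candidate $f$, put $p_h:=\nu_h\{|f-Q^*|>t_h\}$. We have $p_H=0$. If $p_h\le\xi$ for all $h$, then $f\approx_\xi Q^*$.

\begin{lemma}\label{lm:policy}
(i) For every $\xi\in(0,1)$ there is $\zeta>0$ such that $f\approx_\zeta Tf$ implies $f\approx_\xi Q^*$, and $f\approx_\zeta T^\pi f$ implies $f\approx_\xi Q^\pi$ for every $\pi$.

(ii) For every $\varepsilon>0$ there is $\xi\in(0,1)$ such that $f\approx_\xi Q^*$ implies that every greedy policy of $f$ is $\varepsilon$-optimal.
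\end{lemma}

\begin{proof}
(i) If $\zeta\le\min(\eta,1/H)$, Lemma~\ref{lm:prop} gives $p_h\le\zeta+Kp_{h+1}$ for $h<H$. For small $\zeta$, all $p_h$ are then at most $\xi$. The same argument applies to $T^\pi$.

(ii) Fix $0<\xi_1<\min(\varepsilon/3,1/A)$, and take $\zeta$ from (i) for $\xi_1$. If $\pi$ is greedy for $f$, then $Tf=T^\pi f$, and so
\[
|Q^*-T^\pi Q^*|\le|TQ^*-Tf|+|T^\pi f-T^\pi Q^*| .
\]
Apply Lemma~\ref{lm:prop} to both terms, with $\zeta/4$ in place of $\eta$ and with $t=\xi$. For sufficiently small $\xi\le\xi_1$ we obtain $Q^*\approx_\zeta T^\pi Q^*$, and hence $Q^*\approx_{\xi_1}Q^\pi$. Each pair $(s_0,a)$ has $\nu_0$-mass $1/A>\xi_1$. So $f$ and $Q^\pi$ are both within $\xi_1$ of $Q^*$ at all these pairs, and $\pi$ loses at most $3\xi_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Take $\xi$ from Lemma~\ref{lm:policy}(ii), and the parameters \eqref{eq:thr}. By \eqref{eq:sh}, $\rho(X)>0$ implies $\E\,u(X)\ge0$, and $\rho(X)<0$ implies $\E\,u(X)<0$. Thus $u(-1)<0$. Mixing a little of $\delta_{-1}$ into $\delta_1$ shows that $u(1)>0$.

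Choose $t\in(0,1)$ with $\omega_{2B+1}(t)<\eta$. If $|X|\le2B+1$ and $|\rho(X)|\ge\eta$, mixing in $\delta_{\pm1}$ with weight $t$ does not change the sign of $\rho$. With $c:=t\min(u(1),-u(-1))>0$, it follows that for $|X|\le 2B+1$,
\begin{equation}\label{eq:margin}
\rho(X)\ge\eta\Rightarrow\E\,u(X)\ge c,\qquad\rho(X)\le-\eta\Rightarrow\E\,u(X)\le-c .
\end{equation}

Let $U$ bound $|u|$ on $[-2B-1,2B+1]$. By Hoeffding's inequality, $O(U^2\zeta^{-2}\log(2HM))$ episodes ensure, with probability at least $2/3$, that all the averages in Algorithm~\ref{alg} are within $\zeta$ of their means. There are at most $2HM^2$ of them. On this event, $Q^*$ is accepted, by \eqref{eq:margin}.

Let $f$ be any accepted function, and consider its tests against $g=Q^*$. Outside a set of $\nu_h$-mass at most $Kp_{h+1}$ we have $|Tf-Q^*|\le\gamma t_{h+1}+\eta$. There, $f-Q^*>t_h$ implies $Tf-f\le-2\eta$, and hence $\E[u(\delta^f+\eta)\mid x]\le-c$. The first test therefore gives
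\[
-2\zeta\le-c\,\nu_h\{f-Q^*>t_h\}+(c+U)Kp_{h+1}.
\]
The second test gives the same bound for $\nu_h\{f-Q^*<-t_h\}$. Thus
\[
p_h\le4\zeta/c+2(1+U/c)Kp_{h+1}.
\]
For a sufficiently small constant $\zeta$, all $p_h$ are at most $\xi$. Lemma~\ref{lm:policy}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}(ii) and of the upper bound in Theorem \ref{th:main}(b)]
Take $\xi$ and then $\zeta$ from Lemma~\ref{lm:policy}. Let $\nu$ be the average of $\nu_h$ over $0\le h\le1/\zeta$, and now put $\eta:=\zeta/(1+1/\zeta)$. Let $E_f:=\{|Tf-f|>\eta\}$. It suffices to find $f\in\F$ with $\nu(E_f)\le\eta$.

An episode stopped at a uniformly random step gives one transition from $x\sim\nu$, at a bounded cost. Collect $n$ independent transitions in this way. At each $x$, divide its transitions into disjoint blocks of size $\ell$ and discard the remainder. Given the $n$ sampled pairs, the blocks are independent. We give each block a bounded score for each $f$, and select an $f$ with the smallest total score. Each concentration statement below holds simultaneously for all $f\in\F$ with probability at least $5/6$.

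\emph{Valuations with a $k$-sample test.}
Take $\ell=2k$. The score is $\psi$ evaluated at the first $k$ TD errors of the block, times $\psi$ evaluated at the last $k$. Its conditional mean is $\Psi(\delta^f\mid x)^2$. This is always nonnegative, is zero for $f=Q^*$, and is bounded below by a positive constant on $E_f$. By Hoeffding's inequality, the total scores are within $O(\sqrt{nL})$ of their conditional means.

Let $J_f$ be the number of blocks at pairs in $E_f$. Changing one sampled pair changes $J_f$ by at most one. McDiarmid's inequality gives $J_f\ge\E J_f-O(\sqrt{nL})$.

Put $\lambda_x:=n\nu(x)$, and assume $n\ge\ell$. If $\lambda_x\ge2\ell$, the expected number of blocks at $x$ is at least $\lambda_x/\ell-1\ge\lambda_x/(2\ell)$. Otherwise, it is at least the probability that each of $\ell$ disjoint groups of $\lfloor n/\ell\rfloor$ samples contains $x$. This is at least $(1-e^{-\lambda_x/(2\ell)})^\ell\ge(\lambda_x/(4\ell))^\ell$. Hence, if $\nu(E_f)>\eta$,
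\[
\E J_f\ge c_1\sum_{x\in E_f}\min(\lambda_x,\lambda_x^\ell)\ge c_2\min\big(n,\ n^\ell/S^{\ell-1}\big)
\]
for positive constants $c_1,c_2$. For the last inequality, either the pairs with $\lambda_x\ge1$ carry half the mass of $E_f$, or Jensen's inequality applies to the remaining pairs, of which there are at most $SA$.

If $n\ge C(L+S^{\sigma_k}L^{1-\sigma_k})$ with $C$ large, the right side exceeds any prescribed multiple of $\sqrt{nL}$. Every $f$ with $\nu(E_f)>\eta$ then has a larger total score than $Q^*$.

\emph{General continuous valuations.}
The score is $|\rho(\hat\mu)|$, where $\hat\mu$ is the empirical law of the TD errors in the block. For a sufficiently large constant $\ell$, its conditional mean is within $\eta^2/8$ of $|Tf-f|(x)$. To see this, round the TD errors to a fixed fine grid in $[-2B,2B]$, which changes $\rho$ by at most the spacing. On a fixed finite set, empirical laws converge in expected total variation, uniformly in the true law, and $\rho$ is continuous.

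At most $\ell SA$ transitions are discarded. Apply Hoeffding's inequality once to the blocks and once to the sampled pairs. For $n\ge C(S+L)$, the total score of each $f$, multiplied by $\ell/n$, is within $\eta^2/2$ of $\int|Tf-f|\,d\nu$. The selected $f$ thus satisfies $\int|Tf-f|\,d\nu\le\eta^2$, and Markov's inequality gives $\nu(E_f)\le\eta$.
\end{proof}

\subsection{Proofs for Prospect Valuations}
\label{sec:ptproof}

The reflection $\rho(X)\mapsto-\rho(-X)$ exchanges $w_+$ and $w_-$, replaces $u(x)$ by $-u(-x)$, and preserves curvature.

\begin{lemma}\label{lm:ptbasic}
A prospect valuation is a well-defined continuous valuation function, and $\Phi(X)$ has the sign of $\rho(X)$. If $w_\pm$ are polynomials of degree at most $k$, then $\rho$ has a $k$-sample test.
\end{lemma}

\begin{proof}
In this proof we allow all laws on a compact interval. By dominated convergence, $\Phi$ is weakly continuous on them. The function $m\mapsto\Phi(X-m)$ is continuous and nonincreasing and takes both signs, so it has a root $m$.

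For uniqueness, assume by reflection that $w_->0$ on $(0,1]$, and let $m'>m$. Then $\mathbb P(X<m')>0$, since otherwise $\Phi(X-m)>0$. With $q$ the quantile function of $X$, the loss term of $\Phi(X-m)$ equals $\int_0^1[-u(q(p)-m)]^+\,dw_-(p)$. When $m$ is replaced by $m'$, the integrand increases, and it does so strictly for $p<\mathbb P(X<m')$. The gain term does not increase. Thus $\Phi(X-m')<0$.

Axioms I and II and the sign property follow. Uniqueness of the root makes $\rho$ weakly continuous. By compactness it is uniformly continuous, and so $\omega_B(t)\to0$. Compactness also bounds $|\Phi|$ away from zero on $\{|X|\le B,\ |\rho(X)|\ge\eta\}$.

Finally, if $w_+(p)=\sum_{l=1}^ka_lp^l$ and $w_-(p)=\sum_{l=1}^kb_lp^l$, then $\Phi=\Psi$ for
\[
\psi(x_1,\dots,x_k)=\sum_{l=1}^k\Big(a_l\big[u(\min_{i\le l}x_i)\big]^+-b_l\big[-u(\max_{i\le l}x_i)\big]^+\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:ptcurv}
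Let $j\ge1$. If one of $w_\pm$ is not a polynomial of degree at most $j$, then $\rho$ has curvature at least $j+1$.
\end{lemma}

\begin{proof}
A weighting function that vanishes at some $p>0$ vanishes on an interval, so it is not a polynomial. After reflection we may therefore assume both that $w:=w_+$ is not a polynomial of degree at most $j$ and that $w_->0$ on $(0,1]$.

Call $p\in(0,1)$ \emph{irregular} if $w$ is not a polynomial of degree at most $j$ on any neighborhood of $p$. Irregular points exist. By absolute continuity, there are also infinitely many $p_*\in(0,1)$ with $0<w'(p_*)<\infty$.

\emph{Step 1: a graph of high degree.}
We find such a $p_*$ and an open set $V\subset\{1>G_1>\dots>G_j>0\}$ with two properties. First, each coordinate on $V$ stays in a compact subinterval of $(0,1)\setminus\{p_*\}$. Second, every polynomial $P(y,G)$ of degree at most $j$ that vanishes on the graph
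\begin{equation}\label{eq:graph}
y=w(G_1)+\dots+w(G_j),\qquad G\in V,
\end{equation}
is zero.

Suppose that there are finitely many irregular points, and let $p_0$ be one of them. To the left and right of $p_0$, $w$ agrees with distinct polynomials $w_L$ and $w_R$. Choose $p_*\ne p_0$, and let $V$ consist of the ordered tuples in a small interval around $p_0$. For $l=0,\dots,j$ put
\[
y_l(G):=\sum_{i\le l}w_R(G_i)+\sum_{i>l}w_L(G_i).
\]
Then $P(y_l(G),G)$ vanishes on an open set, and hence identically. As a polynomial in $y$ over the integral domain $\R[G]$, $P$ has $j+1$ distinct roots. So $P=0$.

Suppose instead that there are infinitely many irregular points. Choose $p_*$, and let $V$ be a product of $j$ small disjoint intervals around irregular points other than $p_*$. On the $i$th interval there is a finitely supported signed measure $\Lambda_i$ that annihilates all polynomials of degree at most $j$ and has $\int w\,d\Lambda_i=1$.

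Assume $P\ne0$. Let $l$ be its degree in $y$, let $P_l(G)$ be the coefficient of $y^l$, and let $cG^\alpha$ be a nonzero term of highest total degree in $P_l$. Since $|\alpha|\le j-l$, there is a set $J$ of $l$ coordinates that do not occur in $G^\alpha$. Expand the identity $P(\sum_iw(G_i),G)=0$, and integrate it against $\Lambda_i$ for each $i\in J$. Every term that lacks a factor $w(G_i)$ for some $i\in J$ disappears. What remains is
\[
l!\int P_l(G)\prod_{i\in J}w(G_i)\,d\Lambda_i(G_i)=0 .
\]
The left side is a polynomial in the other coordinates, in which $G^\alpha$ has coefficient $l!\,c\ne0$. This is a contradiction.

In both cases, by finite dimensionality, there are finitely many points $(y^{(n)},G^{(n)})$ of the graph \eqref{eq:graph} on which no nonzero polynomial of degree at most $j$ vanishes. This is a full-rank condition. It persists when each $y^{(n)}$ is moved by at most some $\kappa>0$.

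\emph{Step 2: the graph as a limit of level sets.}
Fix $\bar p<1$ larger than $p_*$ and than all coordinates on $V$. Consider atoms $x_{-1}<x_0=0<x_1<\dots<x_{j+1}$. Take the slice with cells $\{x_{-1}\}$ and $\{x_0,\dots,x_{j+1}\}$, of masses $1-\bar p$ and $\bar p$. The tail probabilities $\mathbb P(X\ge x_i)$, $1\le i\le j+1$, are affine coordinates on it. Name them $G_1,\dots,G_j$ and $G_*$, where $G_*$ takes the position of $p_*$ in the ordering.

For $s,t\in(0,1)$, place the atoms so that the increment $u(x_i)-u(x_{i-1})$ is $s$ for the coordinate $G_*$ and $st$ for the others, and so that
\[
u(x_{-1})\,w_-(1-\bar p)=-s\,w(p_*).
\]
Here $w(p_*)>0$ and $w_-(1-\bar p)>0$. For small $s$ this placement is possible, and the mesh is as small as we wish. On the slice,
\[
\Phi=s\Big(w(G_*)-w(p_*)+t\sum_{i=1}^jw(G_i)\Big).
\]
Make the affine change of coordinate $G_*=p_*-ty/w'(p_*)$. Then $\Phi/(st)$ does not depend on $s$, and tends to $\sum_iw(G_i)-y$ as $t\to0$.

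For small $t$, the points $(y^{(n)}\pm\kappa,G^{(n)})$ therefore lie in the slice, and $\Phi$ has opposite signs at the two points of each pair. So does $\rho$. For every $m$ close to $0$, the level set $\{\rho=m\}$ meets each of the segments joining these pairs. By the choice of $\kappa$, no nonzero polynomial of degree at most $j$ vanishes on it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pt}]
If $k=1$, then $\rho$ is a continuous shortfall and Theorem~\ref{th:main}(a) applies. If $2\le k<\infty$, Lemmas~\ref{lm:ptbasic} and~\ref{lm:ptcurv} provide a $k$-sample test and curvature at least $k$. Theorem~\ref{th:exact} then gives $e(\rho)=\sigma_k$. If $k=\infty$, Lemma~\ref{lm:ptcurv} and Theorem~\ref{th:exact}(i) give $e(\rho)\ge\sigma_j$ for every $j\ge2$, and the bound $N\le C(S+L)$ gives $e(\rho)\le1$.
\end{proof}

\end{document}
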